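\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }

\begin{document}

\begin{center}
{\Large\bf The Range and the Exact Speed of Moment Determinacy\\ under a Condition on Probability Density Tails}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\small {\bf Abstract.} Lin and Stoyanov proved that a distribution satisfies Carleman's condition if its density $f$ drops by a fixed factor $\e^{-\kappa}$ over each far shift of length $\phi(|x|)$, for a class of functions $\phi(x)=O(\log x)$. Among all positive differentiable $\phi$ with $\phi'\to0$, we characterize those for which this implication holds. For nondecreasing $x/\phi(x)$ the test is $\int^\infty\dd x/(x\phi(x))=\infty$, and indeterminate examples exist when it fails. When the test holds, we also find the speed of determinacy. If $\Delta_n(x)$ is the largest error in the distribution function at $x$ compatible with the first $2n$ moments, then $\limsup\tau_n\Delta_n(x)\le\pi F'(x)$ at points of differentiability, with an explicit sequence $\tau_n\to\infty$. This becomes an asymptotic equality if $x/\phi(x)$ is nondecreasing, $f$ is positive and continuous, and the dropping factor converges to $\e^{-\kappa}$. For nondecreasing, slowly varying shifts, which may differ in the two tails, one tail passing the test suffices, and we obtain the corresponding speed. The method also gives the best constant, $\e\pi^2/4$, in an asymptotic form of Carleman's theorem for unbounded random variables.}

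\section{Introduction}

Let $X\sim F$ be a random variable with finite moments $m_k=\E[X^k]$, $k=0,1,\ldots$. It is called M-determinate (M-det) if no other distribution has these moments, and M-indeterminate (M-indet) otherwise. The competing distributions live on $\R$ in the Hamburger case and on $\R_+=[0,\infty)$ in the Stieltjes case. Carleman's sufficient conditions \cite{Car} for the two cases are
\[
({\rm C_H})\quad \sum_{k\ge1}m_{2k}^{-1/(2k)}=\infty,\qquad\qquad
({\rm C_S})\quad \sum_{k\ge1}m_{k}^{-1/(2k)}=\infty .
\]

Suppose that outside a bounded interval $F$ is absolutely continuous with density $f>0$. For a positive function $\phi$ and a number $\kappa>0$, consider
\[
\mbox{\bf Condition (D)}\qquad\qquad
\limsup_{|x|\to\infty}\frac{f(x+{\rm sign}(x)\phi(|x|))}{f(x)}\le\e^{-\kappa}.
\]
Wei and Zhang \cite{WZ} introduced it with $\phi(x)=a(\log x)^\alpha$, $0\le\alpha\le1$. The main theorem of Lin and Stoyanov \cite{LS} derives $({\rm C_H})$ from (D) for a class of functions $\phi$, all of which eventually satisfy $0\le x\phi'(x)\le C$ and so are $O(\log x)$.

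We answer two questions raised by that theorem. Which functions $\phi$ are admissible? And how accurately do finitely many moments then determine $F$? For the second question, let $\M_n$ be the set of distributions on $\R$ with the moments $m_0,\ldots,m_{2n}$, and put
\[
\Delta_n(x)=\sup_{H\in\M_n}|H(x)-F(x)|,\qquad \|\Delta_n\|=\sup_{x}\Delta_n(x).
\]
For nondecreasing, slowly varying $\phi$, which includes all functions of \cite{WZ,LS}, the answer is simple. Let $f$ be positive and continuous on $\R$, and let the ratio in (D) tend to $\e^{-\kappa}$. Then $X$ is M-det exactly when $\int^\infty\dd t/(t\phi(t))=\infty$, and in that case
\[
\Delta_n(x)\sim\frac{\pi^2f(x)}{2\kappa}\Big(\int^n\frac{\dd t}{t\phi(t)}\Big)^{-1}.
\]
Under (D) alone and the same divergence, the right-hand side remains an asymptotic upper bound wherever $F'(x)=f(x)$ exists and is positive.

Qualitative criteria based on weights that are convex in $\log x$ are classical; see \cite{Koo,dJ}, and \cite{Lin,SLK} for related conditions on densities. Once our Lemma 1 is available, the qualitative part of Theorem 1 could be read off from that theory. That one good tail can compensate for a heavier one was discovered by Volberg; see \cite{SodV}. Our main contribution is the speed, with its best constant.

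On the quantitative side, the Chebyshev--Markov--Stieltjes inequalities bound $\Delta_n$ by the Christoffel function \cite{Akh,Sod}. Klebanov and Mkrtchyan \cite{KM} bounded weaker distances by a negative power of Carleman's partial sum. Asymptotics of Christoffel functions are known for smooth convex exponents of superlinear growth \cite{LL1} and for the weights $\exp(-|x|^\alpha)$ \cite{KMc}. Close to the border of determinacy, Levin and Lubinsky \cite{LL2} obtained estimates up to constant factors for smooth even weights; related estimates are in \cite{Kon,Gub}. The general universality theorem of \cite{ELS} works on the scale of the Christoffel function and leaves the size of that scale open. Our results need no differentiability, monotonicity or symmetry of $f$.

Section 2 contains the statements, Section 3 the lemmas, and Section 4 the proofs of the theorems. Comments and examples follow in Section 5.

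\section{Main Theorems and Corollaries}

{\bf Assumption 1.} The function $\phi$ is positive and differentiable on $[x_0,\infty)$, where $x_0\ge1$, and $\phi'(x)\to0$ as $x\to\infty$.

\medskip
Define, with both functions equal to zero on $[0,x_0]$,
\[
\Phi(x)=\int_{x_0}^x\frac{\dd t}{\phi(t)},\qquad \Lambda(x)=\int_{x_0}^x\frac{\dd t}{t\phi(t)} .
\]
Let $V$ be the largest minorant of $\Phi$ on $(0,\infty)$ that is a convex function of $\log x$. Since $\phi(x)=o(x)$, we have $\Phi(x)/\log x\to\infty$. Hence $V(x)=\int_0^xv(t)\,\dd t/t$, where $v$ is nondecreasing, vanishes on $(0,x_0)$ and tends to infinity. Our test is
\begin{equation}\label{test}
\int_1^\infty\frac{V(x)}{x^2}\,\dd x=\infty .
\end{equation}

Call $\phi$ {\it regular} if $V(x)\sim\Phi(x)$. This holds whenever $x/\phi(x)\sim w(x)$ with $w\ge0$ nondecreasing, because $(1-\varepsilon)\int_{x_0}^{\max(x,x_0)}w(t)\,\dd t/t-C_\varepsilon$ is then one of the competing minorants. For regular $\phi$, Tonelli's theorem shows that \eqref{test} is equivalent to $\Lambda(\infty)=\infty$.

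The speed is expressed through a truncated Krein integral. For a locally bounded function $Q\ge0$ vanishing near zero, put
\[
J[Q](a)=\frac1\pi\int_{-a}^a\frac{Q(t)\,\dd t}{t^2\sqrt{1-t^2/a^2}},\qquad
\tau_n=\inf_{a\ge1}\Big\{\frac{2n}{a}+J\big[\kappa V(|\cdot|)\big](a)\Big\}.
\]
For a sequence $L_n\to\infty$ we consider two conclusions, an upper bound and an exact asymptotic formula.

\begin{itemize}
\item[(U)] $\limsup_n L_n\Delta_n(x)\le\pi F'(x)$ at every point where $F$ has a finite derivative. Also $\limsup_nL_n\|\Delta_n\|\le\pi M$ if $F$ has a density bounded by $M$ on $\R$.
\item[(E)] $\lim_nL_n\Delta_n(x)=\pi f(x)$ for every $x$, and $\lim_nL_n\|\Delta_n\|=\pi\max f$.
\end{itemize}

\subsection{Statements and a Corollary in the Hamburger Case}

\head{Theorem 1.} {\it Let $\phi$ satisfy Assumption 1, and let $X\sim F$ satisfy Condition {\rm (D)}. Then all moments of $X$ are finite. If \eqref{test} holds, then:

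{\rm (i)} $X$ satisfies $({\rm C_H})$, and $X$, $|X|$ and $X^2$ are M-det on $\R$;

{\rm (ii)} $\tau_n\to\infty$, and {\rm (U)} holds with $L_n=\tau_n$.}

\medskip
The test cannot be weakened, and for regular $\phi$ neither the speed nor the constant can be improved.

\head{Theorem 2.} {\it Let $\phi$ satisfy Assumption 1, and let $\kappa>0$.

{\rm (i)} For the density $f(x)=c\,\e^{-\kappa\Phi(|x|)}$ the ratio in {\rm (D)} tends to $\e^{-\kappa}$. If \eqref{test} fails, this density violates $({\rm C_H})$.

{\rm (ii)} Let $\phi$ be regular, and let $X$ have any positive continuous density on $\R$ for which the ratio in {\rm (D)} tends to $\e^{-\kappa}$. If $\Lambda(\infty)<\infty$, then $X$ is M-indet. If $\Lambda(\infty)=\infty$, then {\rm (E)} holds with $L_n=\tau_n$.}

\head{Corollary 1.} {\it Let $\phi$ satisfy Assumption 1 and be regular, with $\inf\phi>0$ and $\Lambda(\infty)=\infty$. Then $\tau_n\sim(2\kappa/\pi)\Lambda(n)$, so {\rm (D)} implies
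\[
\limsup_{n\to\infty}\Lambda(n)\Delta_n(x)\le\frac{\pi^2}{2\kappa}\,F'(x)
\]
wherever $F$ has a finite derivative. These assumptions on $\phi$ hold, after enlarging $x_0$, in the setting of Theorem 1 of \cite{LS}.}

\medskip
Next we let each tail have its own shift and its own factor. Carleman's condition may now fail.

\head{Theorem 3.} {\it Let $\phi_+$ and $\phi_-$ satisfy Assumption 1 and be nondecreasing and slowly varying, with associated functions $\Lambda_\pm$. Let $\kappa_\pm>0$, and let $X\sim F$ have a positive density outside a bounded interval, with
\begin{equation}\label{two}
\limsup_{x\to\infty}\frac{f(\pm(x+\phi_\pm(x)))}{f(\pm x)}\le\e^{-\kappa_\pm}.
\end{equation}
Put $\rho_n=(\kappa_+\Lambda_+(n)+\kappa_-\Lambda_-(n))/\pi$.

{\rm (i)} If at least one of $\Lambda_\pm(\infty)$ is infinite, then $X$ is M-det and {\rm (U)} holds with $L_n=\rho_n$.

{\rm (ii)} Suppose also that $F$ has a positive continuous density on $\R$ and that the ratios in \eqref{two} tend to $\e^{-\kappa_\pm}$. If $\rho_n\to\infty$, then {\rm (E)} holds with $L_n=\rho_n$. Otherwise $X$ is M-indet.}

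\medskip
The following statement does not involve Condition (D).

\head{Theorem 4.} {\it Let $X\sim F$ be unbounded and satisfy $({\rm C_H})$. Wherever $F$ has a finite derivative,
\[
\limsup_{n\to\infty}\ \Delta_n(x)\sum_{k=1}^nm_{2k}^{-1/(2k)}\le\frac{\e\pi^2}{4}\,F'(x).
\]
For the Laplace distribution, equality holds at every $x$.}

\subsection{Corollaries in the Stieltjes Case}

Let $Y\sim G$ on $\R_+$ have a positive density $g$ outside a bounded interval. Write $\Delta_n^+(y)$ for the supremum of $|\tilde G(y)-G(y)|$ over all distributions $\tilde G$ on $\R_+$ that share the first $n$ moments of $G$. In both corollaries, which extend Theorems 2 and 3 of \cite{LS}, $\phi$ satisfies Assumption 1 and \eqref{test}.

\head{Corollary 2.} {\it If $\limsup_{x\to\infty}g((x+\phi(x))^2)/g(x^2)\le\e^{-\kappa}$, then $Y$ satisfies $({\rm C_S})$, and
\[
\limsup_{n\to\infty}\tau_n\Delta_n^+(y)\le2\pi\sqrt y\,G'(y)
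\]
at every $y>0$ where $G$ has a finite derivative. Suppose moreover that $\phi$ is regular, the ratio tends to $\e^{-\kappa}$, $G$ is absolutely continuous, and $\sqrt y\,g(y)$ extends to a positive continuous function on $\R_+$. Then $\tau_n\sup_y\Delta_n^+(y)\to2\pi\sup_y\sqrt y\,g(y)$.}

\head{Corollary 3.} {\it If $\limsup_{x\to\infty}g(x+\phi(x))/g(x)<1$, then $Y$ and $Y^2$ satisfy $({\rm C_S})$.}

\section{Auxiliary Lemmas}

The letter $C$ denotes constants that may depend on $F$ and on fixed parameters, but never on $n$ or on $H\in\M_n$. We begin by extracting from (D) the information that we need. The lemma concerns the right tail; the left one is treated by reflection.

\head{Lemma 1.} {\it Let $\phi$ satisfy Assumption 1 and put $\psi(x)=x+\phi(x)$. Then $\Phi(\psi(x))-\Phi(x)\to1$ as $x\to\infty$. Moreover:

{\rm (i)} If $\limsup_{x\to\infty}f(\psi(x))/f(x)\le\e^{-\kappa}$, then $\E[\e^{\kappa'\Phi(X)};X>0]<\infty$ for all $\kappa'<\kappa$.

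{\rm (ii)} If $f$ is positive and continuous and $f(\psi(x))/f(x)\to\e^{-\kappa}$, then $-\log f(x)\sim\kappa\Phi(x)$.}

\head{Proof.} Since $\phi'\to0$, we have $\phi(x+s\phi(x))/\phi(x)\to1$ uniformly in $s\in[0,1]$, which gives the first claim. Take $x_1$ so large that $1/2\le\psi'\le2$ on $[x_1,\infty)$, and set $x_{j+1}=\psi(x_j)$. Then $x_j\to\infty$, because $\phi$ is positive and continuous. The map $\psi$ sends $I_j=[x_j,x_{j+1}]$ onto $I_{j+1}$, and $\Phi=j+o(j)$ uniformly on $I_j$.

In case (i), take $\kappa'<\kappa''<\kappa$. For large $j$,
\[
\Prob(X\in I_{j+1})=\int_{I_j}f(\psi(x))\psi'(x)\,\dd x\le\e^{-\kappa''}\Prob(X\in I_j).
\]
Thus $\Prob(X\in I_j)\le C\e^{-\kappa''j}$, and (i) follows by summation. In case (ii), $\log f$ is bounded on $I_1$, so iteration gives $\log f=-\kappa j+o(j)$ uniformly on $I_j$. \hfill$\Box$

\medskip
From now on $F$ has finite moments and infinite support. Let $p_k$ be its orthonormal polynomials. For real $t$ and $y>0$ put
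\[
K_n(t)=\sum_{k=0}^np_k(t)^2=\max_{\deg P\le n}\frac{P(t)^2}{\int P^2\,\dd F}\ge1,\qquad
U_n(u+iy)=\frac1\pi\int_\R\frac{y\log K_n(t)}{(t-u)^2+y^2}\,\dd t .
\]
We use four standard facts.

\begin{itemize}
\item[(F1)] For real $u$, the polynomial $t\mapsto\sum_{k\le n}p_k(u)p_k(t)$ has only real zeros. If $p_n(u)\ne0$, some $H\in\M_n$ has an atom of mass $1/K_n(u)$ at $u$. The Gauss rule with $n+1$ nodes belongs to $\M_n$, and its mass at a node $u$ is $1/K_n(u)$ \cite[Ch.~1]{Akh}.
\item[(F2)] If $h\ge0$ is even and nondecreasing on $\R_+$, its Poisson integral at $u+i$ is at least its Poisson integral at $i$. Indeed, the Cauchy law gives an interval of fixed length the largest mass when the interval is centred.
\item[(F3)] Let $\Gamma_a$ be the Green function of the complement of $[-a,a]$ with pole at infinity. On $\R$ it equals ${\rm arcosh}\max(|t|/a,1)$, and for $\im z>0$ it is the Poisson integral of these values. Also $\Gamma_a(i)={\rm arsinh}(1/a)$. The Chebyshev polynomials satisfy $|T_d(t/a)|\le\e^{d\Gamma_a(t)}$ on $\R$, and $|T_d(t/a)|\ge\frac12\e^{d\Gamma_a(t)}$ for $|t|\ge a$.
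\item[(F4)] (Beurling; see \cite{Vaa}.) There is a smooth function $B$ such that $B'$ is bounded and integrable, the Fourier transform of $B'$ vanishes outside $[-1,1]$, and $b=B-{\bf1}_{[0,\infty)}$ satisfies $0\le b(t)\le C/(1+t^2)$ and $\int b=\pi$.
\end{itemize}

The next lemma follows the idea of Carleman's original uniqueness proof.

\head{Lemma 2.} {\it Let $n\ge1$, $H\in\M_n$, $D=F-H$, and $S(z)=\int D(t)\,\dd t/(t-z)$. For $0<\eta<1$ and real $u$,}
\[
|S(u\pm i(1+\eta))|\le C_\eta\exp\{-(1-\eta)U_n(u+i)\}.
\]

\noindent{\bf Proof.} The function $D$ is integrable, and $S'(z)=\int\dd D(t)/(t-z)$. Let $P$ be a real polynomial of degree at most $n$. The measure $\dd D$ annihilates the polynomial $(P(t)^2-P(z)^2)/(t-z)$, and $\int P^2\dd H=\int P^2\dd F$. So for $z=u+iy$, $y>0$,
\[
|P(z)|^2|S'(z)|=\Big|\int\frac{P(t)^2}{t-z}\,\dd D(t)\Big|\le\frac2y\int P^2\,\dd F .
\]
Take first the polynomial in (F1), for which $|P(z)|\ge|P(u)|$, and then $P(t)=t$. This gives
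\[
|S'(u+iy)|\le\frac2y\min\Big\{\frac1{K_n(u)},\frac{m_2}{y^2}\Big\}\le\frac{2m_2^\eta}{y^{1+2\eta}}K_n(u)^{-(1-\eta)} .
\]
Integration over $y\ge\eta$ yields $|S(u+i\eta)|\le C_\eta K_n(u)^{-(1-\eta)}$. The function $S(z+i\eta)$ is bounded and analytic for $\im z\ge0$, so the logarithm of its modulus is at most the Poisson integral of its boundary values. Take $z=u+i$. The other sign follows by conjugation. \hfill$\Box$

\head{Lemma 3.} {\it Suppose that $L_n\to\infty$ and
\begin{equation}\label{hyp}
\liminf_{n\to\infty}\ \frac1{L_n}\inf_{|u|\le2L_n}U_n(u+i)\ge1 .
\end{equation}
Fix $\theta\in(0,1)$. Uniformly in $H\in\M_n$ and in the continuity points $x$ of $F$, both $|F(x)-H(x)|$ and $|F(x)-H(x-)|$ are at most
\begin{equation}\label{smooth}
\max_{\pm}\int b(\pm\theta L_n(t-x))\,\dd F(t)+O(L_n^{-2}).
\end{equation}
Consequently, {\rm (U)} holds.}

\head{Proof.} Write $L=L_n$ and $\omega=\theta L$. For $|x|>L$, Chebyshev's inequality bounds both differences by $m_2/L^2$. So let $|x|\le L$.

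{\it Step 1: localization.} Choose $\eta>0$ so small that, with $h=1+\eta$,
\[
c:=1-2\eta-\theta h-\eta h^2>0 .
\]
Put $A=1+\eta^{-1/2}$ and
\[
\chi(z)=\sqrt{\eta L/\pi}\int_{-1}^1\e^{-\eta L(z-x-r)^2}\,\dd r .
\]
On $\R$ we have $0\le\chi\le1$, $\int\chi=2$ and $\int|\chi'|\le2$. The Gaussian tail bound gives $\int_{|u-x|>A}\chi(u)\,\dd u\le4\e^{-L}$. Also $|\chi(u\pm ih)|\le\e^{\eta Lh^2}\chi(u)$.

Let $W=\chi D$. Represent $\e^{ist}\chi(t)$ by Cauchy's formula on the lines $\im z=\pm h$, multiply by $D(t)$ and integrate. For $|s|\le\omega$ we obtain
\[
\Big|\int\e^{ist}W(t)\,\dd t\Big|\le\frac1\pi\,\e^{\omega h+\eta Lh^2}\int\chi(u)|S(u+ih)|\,\dd u .
\]
By Lemma 2, $|S(u+ih)|\le C$ for all $u$. By Lemma 2 and \eqref{hyp}, $|S(u+ih)|\le C\e^{-(1-2\eta)L}$ for $|u-x|\le A$ and large $n$. Hence the Fourier transform of $W$ is $O(\e^{-cL})$ on $[-\omega,\omega]$.

{\it Step 2: one-sided smoothing.} Integration by parts, Parseval's identity and (F4) give
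\[
\int B(\pm\omega(t-x))\,\dd W(t)=O(L\e^{-cL}).
\]
As measures, $\dd W\le\dd\mu:=\dd F+|\chi'|\,\dd t$. Since $B=b+{\bf1}_{[0,\infty)}$ and $b\ge0$, the two choices of sign yield
\begin{align*}
W(x-)&\le\int b(\omega(t-x))\,\dd\mu(t)+O(L\e^{-cL}),\\
-W(x)&\le\int b(\omega(x-t))\,\dd\mu(t)+O(L\e^{-cL}).
\end{align*}
As $F$ is continuous at $x$, we have $W(x)\le W(x-)$. So these inequalities bound both $|W(x)|$ and $|W(x-)|$.

For $|t-x|\le1/2$ we have $|\chi'(t)|\le\sqrt L\,\e^{-\eta L/4}$, and for other $t$ the factor $b$ is $O(L^{-2})$. Thus the term $|\chi'|\,\dd t$ contributes $O(L^{-2})$. Since $\chi(x)=1+O(\e^{-\eta L})$ and $|D|\le1$, this proves \eqref{smooth}.

{\it Step 3: conclusion.} If $F$ has a density bounded by $M$, the integrals in \eqref{smooth} are at most $\pi M/\omega$. If $F'(x)$ is finite, the measures $\omega\,\dd F(x+s/\omega)$ converge vaguely to $F'(x)\,\dd s$, and they give $[-r,r]$ mass at most $Cr$. The function $b$ is continuous off zero and is $O(1/(1+s^2))$. Hence the integrals equal $(\pi F'(x)+o(1))/\omega$. Let $\theta\uparrow1$. \hfill$\Box$

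\medskip
The next two lemmas give the lower bounds for $K_n$ required in \eqref{hyp}. In the first one, $a_k$ are the Mhaskar--Rakhmanov--Saff numbers, and \eqref{BR} is a case of the Buyarov--Rakhmanov representation of an external field \cite{ST,BR}. We verify it directly.

\head{Lemma 4.} {\it Suppose that \eqref{test} holds and $\E[\e^{\kappa V(|X|)}]<\infty$. Then $\tau_n\to\infty$, $X$ satisfies $({\rm C_H})$, and $\liminf_n\tau_n^{-1}\inf_{u\in\R}U_n(u+i)\ge1$.}

\head{Proof.} Write $J=J[\kappa V(|\cdot|)]$ and $I(a)=(2\kappa/\pi)\int_0^aV(t)t^{-2}\dd t$. Since $J\ge I$, we have $\tau_n\ge\min\{2\sqrt n,I(\sqrt n)\}\to\infty$. The function
\[
N(a)=\frac\kappa\pi\int_0^{\pi/2}v(a\sin s)\,\dd s=\frac\kappa\pi\int_0^a\frac{v(t)\,\dd t}{\sqrt{a^2-t^2}}
\]
is continuous, nondecreasing and unbounded, and it vanishes on $(0,x_0]$. We claim that
\begin{equation}\label{BR}
\kappa V(|t|)=2\int_0^\infty\Gamma_a(t)\,\dd N(a),\qquad J(a)=2\int_0^a\frac{N(s)}{s^2}\,\dd s .
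\end{equation}

By linearity it suffices to check the first identity for $v={\bf1}_{(r,\infty)}$. Then $V(t)=\log^+(t/r)$, and $N(a)=(\kappa/\pi)\arccos(r/a)$ for $a>r$. The identity follows from Tonelli's theorem, the formula $\Gamma_a(t)=\int_a^t(s^2-a^2)^{-1/2}\dd s$ for $t>a$, and
\[
\int_r^s\frac{r\,\dd a}{a\sqrt{(s^2-a^2)(a^2-r^2)}}=\frac{\pi}{2s}.
\]
Both sides of the second identity equal $(2\kappa/\pi)\int_0^av(t)t^{-2}\sqrt{1-t^2/a^2}\,\dd t$, again by Tonelli's theorem.

Set $a_0=x_0$ and choose $a_k$ with $N(a_k)=k$. Then $a_k\uparrow\infty$. As $\Gamma_a(t)$ decreases in $a$, \eqref{BR} gives
\begin{equation}\label{disc}
2\sum_{k\ge1}\Gamma_{a_k}(t)\le\kappa V(|t|),\qquad
\tau_n\le\frac{2n}{a_n}+J(a_n)=2\int_0^{a_n}\frac{\dd N(a)}a\le2+2\sum_{k=1}^n\frac1{a_k}.
\end{equation}
Since $\Gamma_a(t)\ge\log(|t|/a)$, the first inequality implies $t^{2k}\le a_k^{2k}\e^{\kappa V(|t|)}$. So $m_{2k}\le Ca_k^{2k}$, and the second inequality gives $({\rm C_H})$.

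Fix $q>1$. Let $b_k$ be the least integer power of $q$ with $b_k\ge a_k$, and let $d_j$ be the number of $k\le n$ with $b_k=q^j$. Put $\Omega_n=2\sum_{k\le n}\Gamma_{b_k}$. For a given real $x$, consider
\[
P(t)=\prod_{j\ge1:\ q^j<|x|}T_{d_j}(t/q^j).
\]
Its degree is at most $n$. By (F3) and \eqref{disc}, $P(t)^2\le\e^{\kappa V(|t|)}$, so $\int P^2\dd F\le C$. The product has $O(\log(2+|x|))$ factors, and each loses at most a factor $2$ at $x$. Hence
\[
\log K_n(x)\ge\Omega_n(x)-C_1\log(2+|x|)-C .
\]
Testing with $1$ and $t^\ell$ shows that $\log K_n(x)\ge2\ell\log(2+|x|)-C_\ell$ for $n\ge\ell$. Given $\varepsilon>0$, take $2\ell\varepsilon\ge C_1$. Then $(1+\varepsilon)\log K_n\ge\Omega_n-C$ on $\R$ for $n\ge\ell$. By (F2), (F3) and \eqref{disc}, uniformly in $u$,
\[
(1+\varepsilon)U_n(u+i)\ge2\sum_{k\le n}{\rm arsinh}\frac1{b_k}-C\ge(1-o(1))\frac{\tau_n}q .
\]
Let $\varepsilon\downarrow0$ and $q\downarrow1$. \hfill$\Box$

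\head{Lemma 5.} {\it Under the assumptions of Theorem 3, let $0<\kappa'<\kappa_+$ and $0<\delta<1/4$. For all large $n$,
\[
\log K_n(x)\ge(\kappa'(1-\delta)-\delta)\Phi_+(x)-C,\qquad 0\le x\le n^{1-2\delta}.
\]
The corresponding bound holds on the negative half-line.}

\head{Proof.} As $K_n\ge1$, we may assume that $x$ is large. By Karamata's theorem, $\Phi_\pm(x)\sim x/\phi_\pm(x)$. So $\Phi_\pm$ are regularly varying of index $1$ \cite[\S1.5]{BGT}, and they are $O(x)$. Put
\[
M=\lfloor\kappa'\Phi_+(x)/(2\delta)\rfloor,\qquad d=\lceil x^{2\delta}\rceil,\qquad
P(t)=T_d\Big(1+\frac{\delta t}{d^2x}\Big)^M .
\]
Then $\deg P\le Cx^{1+2\delta}\le n$ for large $n$. For $r\ge0$,
\[
1+r\le T_d(1+r/d^2)\le\cosh\sqrt{2r}\le\exp\min\{r,\sqrt{2r}\}.
\]
The first inequality uses convexity and $T_d'(1)=d^2$. The second uses ${\rm arcosh}(1+s)\le\sqrt{2s}$. In particular,
\[
\log P(x)^2\ge2M\log(1+\delta)\ge\kappa'(1-\delta)\Phi_+(x)-C .
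\]

For $t=sx\ge0$ and large $x$ we have
\[
\log P(t)^2\le\kappa'\Phi_+(x)\min\{s,\sqrt{2s/\delta}\}\le\kappa'\Phi_+(t)+\delta\Phi_+(x).
\]
For $s$ beyond a suitable fixed $s_0$, the last step follows from Potter's bound $\Phi_+(sx)\ge\frac12s^{3/4}\Phi_+(x)$. For $s\le s_0$ it follows from the uniform convergence $\Phi_+(sx)/\Phi_+(x)\to s$.

For $-2d^2x/\delta\le t\le0$ we have $|P(t)|\le1$. For smaller $t$ we have $|t|\ge x^{1+4\delta}$ and $|P(t)|\le P(|t|)$, so
\[
\log P(t)^2\le C\sqrt{x|t|}\le C|t|^{1-\delta}.
\]
Since $\Phi_-(t)/t^{1-\delta}\to\infty$, Lemma 1(i) for the two tails gives $\int P^2\dd F\le C\e^{\delta\Phi_+(x)}$. The claim follows from the extremal property of $K_n$. \hfill$\Box$

\medskip
The last lemma shows when (U) is attained. Its use of the Szeg\H{o} inequality and of a normal family of rescaled polynomials follows ideas from \cite{MNT,Lub}.

\head{Lemma 6.} {\it Let $F$ have a bounded, positive, continuous density $f$, and let \eqref{hyp} hold with $L_n\to\infty$. Suppose that for every $\varepsilon>0$ there are a function $Q$ as in Section 2 and numbers $a_n\to\infty$ such that $-\log f\le Q+C$ and, for large $n$,
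\[
2n/a_n+J[Q](a_n)\le(1+\varepsilon)L_n .
\]
Then {\rm (E)} holds. Moreover, whenever $x_n\to x$,}
\begin{equation}\label{Kup}
\liminf_{n\to\infty}L_n/K_n(x_n)\ge2\pi f(x).
\end{equation}

\noindent{\bf Proof.} Choose real polynomials $P_n$ of degree at most $n$ with $\int P_n^2f=1$ and $P_n(x_n)^2=K_n(x_n)$. Write $a=a_n$. Let $z=u+iy$, with $y>0$ and $|z|\le|x|+2$. The harmonic measure at $z$ of the complement of $[-a,a]$ has the density
\[
w(t)=\frac1{\pi\sqrt{a^2-t^2}}\,\im\frac{\sqrt{a^2-z^2}}{t-z}
=\frac{(1+O(1/a))\,y}{\pi|t-z|^2\sqrt{1-t^2/a^2}},\qquad|t|<a .
\]
Also $\Gamma_a(z)=\im\arcsin(z/a)=(1+O(1/a))y/a$. Both estimates are uniform in $z$ and $t$. The function $\log|P_n|-n\Gamma_a$ is subharmonic and bounded above off $[-a,a]$. Therefore
\[
\log|P_n(z)|^2\le2n\Gamma_a(z)+\int w\log\frac{P_n^2f}{w}+\int w\log w+\int w\log\frac1f .
\]

By Jensen's inequality, the first integral is at most $0$ and the second is at most $2\log\int w^{3/2}$. Splitting at $|t|=a/2$ shows that $\int w^{3/2}\le Cy^{-1/2}$. In the third integral, a fixed large interval contributes at most $C$, and outside it $|t-z|/|t|$ is close to $1$. So this integral is at most $C+(1+\varepsilon)yJ[Q](a)$ for large $n$. With $\sigma=(1+\varepsilon)^2$ we obtain
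\[
|P_n(u\pm iy)|^2\le Cy^{-1}\e^{\sigma L_ny}.
\]

The functions $E_n(\zeta)=L_n^{-1/2}P_n(x_n+\zeta/L_n)$ thus satisfy
\[
|E_n(\zeta)|\le C|\im\zeta|^{-1/2}\e^{\sigma|\im\zeta|/2},\qquad|\zeta|\le L_n .
\]
The sub-mean value inequality on unit discs removes the factor $|\im\zeta|^{-1/2}$ for $|\zeta|\le L_n-1$. So $(E_n)$ is a normal family, and each limit $E$ is entire of exponential type at most $\sigma/2$. Since $\int E_n(s)^2f(x_n+s/L_n)\,\dd s=1$, Fatou's lemma gives $f(x)\int E^2\le1$. The Paley--Wiener theorem and the Cauchy--Schwarz inequality yield
\[
E(0)^2\le\frac\sigma{2\pi}\int E^2\le\frac{\sigma}{2\pi f(x)} .
\]
As $E_n(0)^2=K_n(x_n)/L_n$ and $\varepsilon$ is arbitrary, \eqref{Kup} follows.

Now choose $x_n\in[x-L_n^{-2},x]$ with $p_n(x_n)\ne0$. Let $H_n\in\M_n$ have the atom $1/K_n(x_n)$ at $x_n$, as in (F1). By \eqref{smooth} and the continuity of $f$,
\[
\limsup_nL_n|F(x_n)-H_n(x_n-)|\le\pi f(x).
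\]
Together with \eqref{Kup}, this gives
\[
H_n(x)-F(x)\ge\frac1{K_n(x_n)}+H_n(x_n-)-F(x_n)-O(L_n^{-2})\ge\frac{\pi f(x)-o(1)}{L_n}.
\]
In view of (U), both parts of (E) follow. \hfill$\Box$

\section{Proofs of the Main Results}

We shall use the ratios $r_k=(m_{2k}/m_{2k-2})^{1/2}$, which are nondecreasing. They satisfy
\begin{equation}\label{ratio}
\max_{0\le k\le n}\log\frac{t^{2k}}{m_{2k}}=2\sum_{k=1}^n\log^+\frac{|t|}{r_k},\qquad
\sum_{k=1}^nm_{2k}^{-1/(2k)}\le\e\sum_{k=1}^n\frac1{r_k}.
\end{equation}
The second relation is Carleman's inequality for geometric means. We also note that if $Q(t)\le C|t|$, then
\begin{equation}\label{lin}
J[Q](a)=\frac1\pi\int_{-a}^a\frac{Q(t)}{t^2}\,\dd t+O(1),
\end{equation}
because $\int_0^1((1-s^2)^{-1/2}-1)\,\dd s/s<\infty$.

\head{Proof of Theorem 1.} Lemma 1(i) gives $\E[\e^{\kappa'\Phi(|X|)}]<\infty$ for every $\kappa'<\kappa$. As $\Phi(x)/\log x\to\infty$, all moments are finite.

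Assume \eqref{test}. Since $V\le\Phi$, Lemma 4 applies with any $\kappa'\in(0,\kappa)$ in place of $\kappa$. The corresponding sequence $\tau_n'$ satisfies $\tau_n'\ge(\kappa'/\kappa)\tau_n$, and $\tau_n\ge\tau_n'\to\infty$. Letting $\kappa'\uparrow\kappa$, we get \eqref{hyp} with $L_n=\tau_n$. Lemma 3 then proves (ii).

Lemma 4 also gives $({\rm C_H})$ for $X$. This implies $({\rm C_H})$ for $|X|$ and $({\rm C_S})$ for $X^2$. A distribution that is M-det on $\R_+$ but not on $\R$ must be discrete \cite{Chi}. So, as observed in \cite{LS}, $X^2$ is M-det on $\R$ too. \hfill$\Box$

\head{Proof of Theorem 2.} (i) The ratio tends to $\e^{-\kappa}$ by the first claim of Lemma 1. Integrating $f$ over $[x,2x]$ when $x\ge1/2$, and over $[1/2,1]$ otherwise, we find that
\[
m_{2k}\ge x^{2k}\,\Prob(X>x)\ge(c/2)\,x^{2k}\e^{-\kappa\Phi(2x)},\qquad x>0 .
\]
By \eqref{ratio}, the function $\Omega(x)=2\sum_{k\ge1}\log^+(x/r_k)$ therefore satisfies $\Omega(x/2)\le\kappa\Phi(x)+C$. It is convex in $\log x$, so $\Omega(x/2)\le\kappa V(x)+C$. It also vanishes near zero. If \eqref{test} fails, then
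\[
2\sum_{k\ge1}\frac1{r_k}=\int_0^\infty\frac{\Omega(x)}{x^2}\,\dd x<\infty ,
\]
and $({\rm C_H})$ fails by \eqref{ratio}.

(ii) By Lemma 1(ii), $-\log f(t)\sim\kappa\Phi(|t|)\sim\kappa V(|t|)$. In particular, $f$ is bounded. If $\Lambda(\infty)<\infty$, then $\int(-\log f(t))/(1+t^2)\,\dd t$ is finite. By Krein's theorem \cite{Akh,Lin}, this makes $X$ M-indet.

If $\Lambda(\infty)=\infty$, then \eqref{hyp} holds with $L_n=\tau_n$, as shown above. Choose $a_n$ attaining the infimum that defines $\tau_n$ up to an error $1$. Testing with fixed large $a$ shows that $\tau_n=o(n)$. Since $2n/a_n\le\tau_n+1$, we get $a_n\to\infty$. Lemma 6 now applies with $Q(t)=(1+\varepsilon/2)\kappa V(|t|)$. \hfill$\Box$

\head{Proof of Corollary 1.} Here $V\le\Phi\le Cx$. With $I$ as in the proof of Lemma 4, \eqref{lin} gives $\tau_n=\inf_{a\ge1}\{2n/a+I(a)\}+O(1)$. For $a<n$,
\[
I(n)-I(a)\le C\log(n/a)\le2n/a+C'.
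\]
For $a\ge n$ we have $I(a)\ge I(n)$, and $a=n$ is an admissible choice. Hence $\tau_n=I(n)+O(1)$. It remains to use $V\sim\Phi$ and
\begin{equation}\label{parts}
\int_0^r\frac{\Phi(t)}{t^2}\,\dd t=\Lambda(r)-\frac{\Phi(r)}r=\Lambda(r)+O(1).
\end{equation}

In \cite{LS} one has $\phi(x)=\varphi(y)$ at $y=x+\phi(x)$, with $0\le\varphi'(y)\le C/y$ for large $y$. Thus $\phi'=\varphi'/(1-\varphi')$, and eventually $0\le x\phi'(x)\le C$. Condition (D) forces $\phi$ to be eventually positive. Either $\phi$ has a positive finite limit, or $\phi\to\infty$ and $x\phi'/\phi\to0$, in which case $x/\phi(x)$ eventually increases. In both cases $\phi$ is regular and slowly varying. Finally, $\phi(x)=O(\log x)$ gives $\Lambda(\infty)=\infty$. \hfill$\Box$

\head{Proof of Theorem 3.} (i) The moments are finite by Lemma 1, and $\rho_n\to\infty$ with $\rho_n=O(\log n)$. Fix $\theta\in(0,1)$. By Lemma 5, for all sufficiently small $\delta>0$,
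\[
\log K_n(\pm t)\ge\theta\kappa_\pm\Phi_\pm(t)-C,\qquad0\le t\le n^{1-2\delta}.
\]
For $|u|\le2\rho_n$ and $t\ge\rho_n^2$ we have $1+(t\pm u)^2\le(1+o(1))t^2$. Using \eqref{parts} and $\log K_n\ge0$, we get, uniformly in these $u$,
\[
U_n(u+i)\ge(1-o(1))\frac\theta\pi\sum_\pm\kappa_\pm\big(\Lambda_\pm(n^{1-2\delta})-\Lambda_\pm(\rho_n^2)\big)-C .
\]
Here $\Lambda_\pm(\rho_n^2)=O(\log\rho_n)$. Since $\phi_\pm$ are nondecreasing, $\Lambda_\pm(\e^s)$ are concave in $s\ge\log x_0$ and have bounded slopes. So
\[
\Lambda_\pm(n^{1-2\delta})\ge(1-2\delta)\Lambda_\pm(n)-C .
\]
Letting $\delta\downarrow0$ and $\theta\uparrow1$ gives \eqref{hyp} with $L_n=\rho_n$, and hence (U). A distribution with all the moments of $F$ then agrees with $F$ wherever $F'$ is finite. These points are dense, so $X$ is M-det.

(ii) By Lemma 1(ii), $-\log f(\pm t)\sim\kappa_\pm\Phi_\pm(t)$. If $\rho_n$ is bounded, Krein's theorem applies. Otherwise use Lemma 6 with $a_n=n$ and $Q(\pm t)=(1+\varepsilon/2)\kappa_\pm\Phi_\pm(t)$, $t\ge0$. This is permitted because \eqref{lin} and \eqref{parts} give $J[Q](n)=(1+\varepsilon/2)\rho_n+O(1)$. \hfill$\Box$

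\head{Proof of Theorem 4.} Testing $K_n$ with monomials and using \eqref{ratio}, we have $\log K_n(t)\ge2\sum_{k\le n}\log^+(|t|/r_k)$. Since $X$ is unbounded, $r_k\to\infty$. By $({\rm C_H})$ and \eqref{ratio}, $\sum1/r_k=\infty$. So (F2) gives, for every $u$,
\[
U_n(u+i)\ge\frac4\pi\sum_{k\le n}\int_{r_k}^\infty\frac{\log(t/r_k)}{1+t^2}\,\dd t\ \sim\ L_n:=\frac4\pi\sum_{k\le n}\frac1{r_k}.
\]
Lemma 3 and the second relation in \eqref{ratio} prove the inequality.

For $f(x)=\frac12\e^{-|x|}$ we have $m_{2k}=(2k)!$, so Carleman's partial sum is asymptotic to $(\e/2)\log n$. Theorem 2 and Corollary 1, with $\phi=1$ and $\kappa=1$, give $\Delta_n(x)\sim\pi^2f(x)/(2\log n)$. The product tends to $\e\pi^2f(x)/4$. \hfill$\Box$

\head{Proof of Corollary 2.} As in \cite{LS}, let $X\sim F$ be $\sqrt Y$ with an independent symmetric sign. Its tail density is $f(x)=|x|g(x^2)$, which satisfies (D) because $\phi(x)=o(x)$. Condition $({\rm C_H})$ for $X$ is $({\rm C_S})$ for $Y$. The same symmetrization turns each competitor $\tilde G$ into some $H\in\M_n$, and
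\[
|\tilde G(y)-G(y)|=2|H(\sqrt y)-F(\sqrt y)|,\qquad F'(\sqrt y)=\sqrt y\,G'(y).
\]
So the upper bounds, pointwise and uniform, follow from Theorem 1.

Under the additional assumptions, \eqref{Kup} holds with $L_n=\tau_n$. The Gauss rules for $F$ are symmetric, and they converge to $F$ by (U). Hence, for each $x>0$, they have nodes $x_n\to x$. Their images under $t\mapsto t^2$ share $n$ moments with $G$ and have atoms of mass $2/K_n(x_n)$. Since $G$ is continuous, $\sup_y\Delta_n^+(y)\ge1/K_n(x_n)$. Now \eqref{Kup} gives the matching lower bound. \hfill$\Box$

\head{Proof of Corollary 3.} Apply Theorem 1 to $Y$ with an independent symmetric sign. This gives $\sum_k\E[Y^{2k}]^{-1/(2k)}=\infty$, which is $({\rm C_S})$ for $Y^2$. As $Y$ is unbounded, these terms are eventually below $1$. So the series of their square roots diverges too, and it is a subseries of the one in $({\rm C_S})$ for $Y$. \hfill$\Box$

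\section{Comments and Illustrative Examples}

Condition (D) enters the upper bounds only through Lemma 1(i). Theorem 1(ii) therefore holds for any $F$ of infinite support, with or without a density, such that \eqref{test} holds and $\E[\e^{\kappa'V(|X|)}]<\infty$ for all $\kappa'<\kappa$.

Some questions are not settled here. For non-regular $\phi$ we characterize when (D) implies Carleman's condition, but we do not claim that \eqref{test} is necessary for determinacy or that $\tau_n$ is the exact speed. In Corollary 2 the constant is shown to be optimal only for the uniform distance. All our estimates are asymptotic.

\head{Examples.} (a) {\it An oscillating density outside the range of \cite{LS}.} Let $\phi(x)=\log x\,\log\log x$ for $x\ge3$, and
\[
f(x)=c\,\big(2+\sin(2\pi\Phi(|x|))\big)\,\e^{-\Phi(|x|)} .
\]
For every shift of order $O(\log x)$ the ratio in (D) tends to $1$, so the theorem of \cite{LS} does not apply. For our $\phi$ the ratio tends to $\e^{-1}$. Hence the distribution is M-det, and
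\[
\Delta_n(x)\sim\frac{\pi^2f(x)}{2\log\log\log n}.
\]
With $\phi(x)=\log x\,(\log\log x)^{1+\varepsilon}$, $\varepsilon>0$, the same formula defines an M-indet density.

\smallskip
(b) {\it Unequal tails.} Let $f$ be positive and continuous, proportional to $\e^{-x}$ far to the right and to $\exp(-|x|/\log^2|x|)$ far to the left. Its symmetrization is M-indet by Krein's theorem, so $({\rm C_H})$ fails. Theorem 3 applies with $\phi_+=1$, $\phi_-=\log^2x$ and $\kappa_\pm=1$. The distribution is M-det, and $\Delta_n(x)\sim\pi^2f(x)/\log n$. The coefficient of $f(x)$ is exactly twice that for the Laplace law.

\smallskip
(c) {\it The standard normal law.} Take $\phi(x)=1/x$ and $\kappa=1$. Then
\[
\tau_n\sim\min_a\,(2n/a+a/2)=2\sqrt n,\qquad\|\Delta_n\|\sim\sqrt{\pi/(8n)} .
\]
As a check, this is asymptotically half of the classical maximal atom $1/K_n(0)$ for Hermite polynomials.

\begin{thebibliography}{99}\small
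\bibitem{Akh} N. I. Akhiezer, {\it The Classical Moment Problem}. Oliver \& Boyd, 1965.
\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels, {\it Regular Variation}. Cambridge Univ. Press, 1987.
\bibitem{BR} V. S. Buyarov and E. A. Rakhmanov, Families of equilibrium measures in an external field on the real axis. {\it Sb. Math.} 190 (1999).
\bibitem{Car} T. Carleman, {\it Les Fonctions Quasi-analytiques}. Gauthier-Villars, 1926.
\bibitem{Chi} T. S. Chihara, On indeterminate Hamburger moment problems. {\it Pacific J. Math.} 27 (1968), 475--484.
\bibitem{dJ} M. de Jeu, Determinate multidimensional measures, the extended Carleman theorem and quasi-analytic weights. {\it Ann. Probab.} 31 (2003).
\bibitem{ELS} B. Eichinger, M. Luki\'c and B. Simanek, An approach to universality using Weyl $m$-functions. arXiv:2108.01629.
\bibitem{Gub} P. Gubkin, Christoffel functions of measures on the real line with divergent logarithmic integral. arXiv:2608.14834.
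\bibitem{KM} L. B. Klebanov and S. T. Mkrtchyan, Estimation of the closeness of distributions in terms of identical moments. In {\it Stability Problems for Stochastic Models}, Moscow, 1980.
\bibitem{Kon} A. Kononova, Convergence rate for weighted polynomial approximation on the real line. arXiv preprint.
\bibitem{Koo} P. Koosis, {\it The Logarithmic Integral I}. Cambridge Univ. Press, 1988.
\bibitem{KMc} T. Kriecherbauer and K. T.-R. McLaughlin, Strong asymptotics of polynomials orthogonal with respect to Freud weights. {\it Int. Math. Res. Not.} (1999).
\bibitem{LL1} E. Levin and D. S. Lubinsky, {\it Orthogonal Polynomials for Exponential Weights}. Springer, 2001.
\bibitem{LL2} E. Levin and D. S. Lubinsky, Orthogonal polynomials for weights close to indeterminacy. {\it J. Approx. Theory} 147 (2007), 129--168.
\bibitem{Lin} G. D. Lin, Recent developments on the moment problem. {\it J. Stat. Distrib. Appl.} 4 (2017), Article 5.
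\bibitem{LS} G. D. Lin and J. M. Stoyanov, New sufficient conditions for moment determinacy via probability density tails. {\it Mathematics} 13 (2025), 2671; arXiv:2507.05615.
\bibitem{Lub} D. S. Lubinsky, Universality limits in the bulk for arbitrary measures on compact sets. {\it J. Anal. Math.} 106 (2008).
\bibitem{MNT} A. M\'at\'e, P. Nevai and V. Totik, Szeg\H{o}'s extremum problem on the unit circle. {\it Ann. of Math.} 134 (1991).
\bibitem{ST} E. B. Saff and V. Totik, {\it Logarithmic Potentials with External Fields}. Springer, 1997.
\bibitem{Sod} S. Sodin, {\it The Classical Moment Problem}. Lecture notes, Queen Mary University of London, 2019.
\bibitem{SodV} S. Sodin, On a uniqueness theorem of E. B. Vul. arXiv:1903.01749.
\bibitem{SLK} J. M. Stoyanov, G. D. Lin and P. Kopanov, New checkable conditions for moment determinacy of probability distributions. {\it Theory Probab. Appl.} 65 (2020), 497--509.
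\bibitem{Vaa} J. D. Vaaler, Some extremal functions in Fourier analysis. {\it Bull. Amer. Math. Soc.} 12 (1985), 183--216.
\bibitem{WZ} Y. Wei and R. Zhang, A new moment determinacy condition for probability distributions. {\it Theory Probab. Appl.} 70 (2025), 129--139.
\end{thebibliography}

\end{document}
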